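# Short Convergence Proofs for Decentralized Federated Learning with Probabilistic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main convergence theorem for the CEDFL mechanism of Liu et al. asserts that the training error decays like $\alpha^T$, where $\alpha$ is a spectral parameter of the communication policy. This theorem is false as stated, so it has no proof at full strength. We give a two-worker counterexample and prove two replacements, both for the full original range of learning rates. When the workers share a minimizer, as the original proof tacitly assumes, a three-step argument gives the exact worst-case error. It also proves the original inequality for precisely those parameters for which it is valid. For non-IID data, one auxiliary linear sequence reduces the analysis to two short inductions. This argument needs no fixed point of the algorithm, no coupled Lyapunov function and no topology-dependent limit on the learning rate.

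**Index Terms**—*Decentralized Federated Learning, Probabilistic Communication, Convergence Analysis, Non-IID Data.*

## 1 Introduction

In decentralized federated learning (DFL), workers alternate between local stochastic gradient descent (SGD) and model averaging with their neighbors. Liu et al. [1] save bandwidth by activating each link with a probability that is adjusted during training. Their main theorem [1, Theorem 2] concerns smooth, strongly convex losses. It bounds the mean squared error after $T$ rounds by $\alpha^T$ times the initial error, plus a term quadratic in the learning rate.

Three difficulties face a simple proof. 1) **Common Error:** averaging cannot reduce an error shared by all workers. This is why the stated theorem fails. 2) **Non-IID Data:** local gradients need not vanish at the global minimizer, so local training moves the workers away from it. 3) **Changing Policies:** the averaging matrices and their distribution vary between rounds, so the iteration need not have a fixed point.

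Valid analyses of related iterations exist (Table 1). The closest in form is that of Jin et al. [3], which treats identical losses. The most elementary non-IID analysis we know is the contraction framework of Larsson and Michelusi [5].

TABLE 1: Scope of bounds on the distance to the minimizer.

| Analyses | Non-IID Data | Random Links | Every $\eta\le 2/(\mu+L)$ |
|---|---|---|---|
| Jin et al. [3] | × | ✓ | ✓ |
| Koloskova et al. [4] | ✓ | ✓ | × |
| Larsson and Michelusi [5] | ✓ | ✓ | × |
| This paper | ✓ | ✓ | ✓ |

We make three contributions.

- We disprove [1, Theorem 2] and locate the invalid step in its proof.
- For a common minimizer, we prove the best possible replacement by the classical contraction argument (Theorem 1). We deduce exactly when the original inequality holds (Corollary 2).
- For non-IID data, we give a short proof in which the network error is bounded first, without reference to the optimization error (Theorem 6). This is our main simplification over earlier work.

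All proofs are self-contained. We do not address the non-convex analysis or the experiments of [1].

## 2 Preliminaries and Problem Formulation

TABLE 2: Key Notations

| Symbol | Meaning |
|---|---|
| $m,\ T,\ \epsilon$ | numbers of workers, rounds, and local steps per round |
| $\Omega^t$ | $m\times d$ matrix whose rows are the local models |
| $\omega^*,\ \boldsymbol w^*$ | global minimizer, and $\mathbf 1(\omega^*)^\top$ |
| $W^t,\ J$ | gossip matrix, and the projection $\mathbf 1\mathbf 1^\top/m$ |
| $\eta,\ q,\ \kappa$ | learning rate, $1-\eta\mu$, and $L/\mu$ |
| $\varphi,\ \zeta$ | noise level and data heterogeneity |

### 2.1 Network Model

There are $m\ge2$ workers. In CEDFL, $W^t$ is the identity minus a weighted Laplacian of an undirected graph. Hence $W^t$ is symmetric and $W^t\mathbf 1=\mathbf 1$, so $W^tJ=JW^t=J$.

We write $|\cdot|$ for the Euclidean norm. For a matrix $X$ with rows $x_i$, we put
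$$\|X\|^2=\frac1m\sum_{i=1}^m|x_i|^2 .$$
The statement in [1] names the spectral norm, while its proof works with sums of squares. Multiplying our bounds by $m$ converts them to the Frobenius norm, which dominates the spectral norm. These two norms coincide when $d=1$, as in all our examples.

### 2.2 Decentralized Federated Learning

Worker $i$ has loss $F_i$, and $\omega^*$ minimizes $\frac1m\sum_iF_i$. Let $\nabla F(\Omega)$ be the matrix with rows $\nabla F_i(\omega_i)$. Starting from a deterministic $\Omega^0$, round $t$ sets $\Omega^{t,0}=\Omega^t$ and computes
$$\Omega^{t,k+1}=\Omega^{t,k}-\eta\big(\nabla F(\Omega^{t,k})+\Pi^{t,k}\big)\quad(0\le k<\epsilon),\qquad \Omega^{t+1}=W^t\Omega^{t,\epsilon},\tag{1}$$
where $\Pi^{t,k}$ is the gradient noise. This is iteration (10) of [1]. We measure heterogeneity by
$$G=\nabla F(\boldsymbol w^*),\qquad \zeta=\|G\|.$$
Optimality of $\omega^*$ gives $JG=0$.

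### 2.3 Assumptions

We use the hypotheses of [1], with the conditioning made explicit.

**Assumption 1.** ***(Losses and Learning Rate)*** *Each $F_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$. The learning rate satisfies $0<\eta\le 2/(\mu+L)$.*

**Assumption 2.** ***(Noise)*** *Given the past, each row of $\Pi^{t,k}$ has mean zero and second moment at most $\varphi^2$.*

**Assumption 3.** ***(Gossip)*** *Let $Y^t$ be the expectation of $(W^t)^\top W^t$ given the past, including the local steps of round $t$. There is a constant $\alpha<1$ that bounds the eigenvalues of every $Y^t$ on $\mathbf 1^\perp$.*

In [1], $\alpha$ bounds either the largest or the second-largest eigenvalue of $Y^t$. Since $Y^t\mathbf 1=\mathbf 1$, only the second choice can give $\alpha<1$, and it yields Assumption 3. The policy may depend on the training history. CEDFL samples its links independently of the current mini-batches, so we may regard them as sampled after the local steps.

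Assumption 3 says that $Y^t\preceq J+\alpha(I-J)$. Thus, for any $X$ determined before $W^t$ is sampled,
$$\mathbb E\|W^tX\|^2\le\mathbb E\|JX\|^2+\alpha\,\mathbb E\|(I-J)X\|^2\le\mathbb E\|X\|^2.\tag{2}$$

### 2.4 Problem Formulation

Theorem 2 of [1] claims that these assumptions imply
$$\mathbb E\|\Omega^T-\boldsymbol w^*\|^2\le\alpha^T\|\Omega^0-\boldsymbol w^*\|^2+\frac{\alpha}{1-\alpha}\eta^2\varphi^2.\tag{3}$$
Its proof sets every worker's gradient at $\omega^*$ to zero [1, Eq. (26)], which amounts to assuming $\zeta=0$. We determine when (3) holds in that setting, and then treat arbitrary $\zeta$.

## 3 Convergence Analysis

### 3.1 Motivation: A Counterexample

Take $m=2$, $d=\epsilon=1$ and $F_1(x)=F_2(x)=x^2/2$, so that $\mu=L=1$. Let $\varphi=0$ and $\eta=1/4$. Activate the single link with probability one, and set the aggregation parameter $\rho$ of [1] to $1$. Then
$$W^t=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$
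The matrix $Y^t=(W^t)^2$ is doubly stochastic with eigenvalues $1$ and $\alpha=1/4$. Starting from $\Omega^0=\mathbf 1$, we get $\Omega^T=(3/4)^T\mathbf 1$. So (3) asserts
$$(9/16)^T\le(1/4)^T,$$
which is false for every $T\ge1$, whichever norm is used.

The invalid step is [1, Eq. (22)]. It applies $x^\top Y^tx\le\alpha|x|^2$ to a vector that need not be orthogonal to $\mathbf 1$. The example also suggests the repair: the contraction must come from the gradient steps.

### 3.2 Workers with a Common Minimizer

**Theorem 1.** *Under Assumptions 1–3 with $\zeta=0$,*
$$\mathbb E\|\Omega^T-\boldsymbol w^*\|^2\le q^{2\epsilon T}\|\Omega^0-\boldsymbol w^*\|^2+\frac{1-q^{2\epsilon T}}{1-q^2}\,\eta^2\varphi^2.\tag{4}$$
*For every choice of the parameters, the policy and the initial distance, some instance attains equality for all $T$.*

The proof is in Appendix A. Because (4) is exact, it decides when (3) is true.

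**Corollary 2.** *Fix the parameters and a policy satisfying Assumption 3. Inequality (3) holds for all $T$ and all instances with $\zeta=0$ if and only if*
$$\alpha\ge q^{2\epsilon}\quad\text{when }\varphi=0,\qquad\qquad \alpha\ge\frac1{2-q^2}\quad\text{when }\varphi>0.$$

This is also proved in Appendix A. In particular, for any fixed $\alpha<1$, inequality (3) fails once $\eta$ is small enough.

**Remark 3.** *If all $F_i$ are equal, a bound of the form (3) does hold for the disagreement between workers:*
$$\mathbb E\|(I-J)\Omega^T\|^2\le\alpha^T\|(I-J)\Omega^0\|^2+\frac{\alpha}{1-\alpha}\,\epsilon\eta^2\varphi^2.$$

To see this, let $\Phi(\Omega)=\Omega-\eta\nabla F(\Omega)$, which is nonexpansive by Step 1 of Appendix A. The rows of $\Phi(J\Omega)$ are equal, so
$$\|(I-J)\Phi(\Omega)\|\le\|\Phi(\Omega)-\Phi(J\Omega)\|\le\|(I-J)\Omega\|.$$
Each local step therefore adds at most $\eta^2\varphi^2$ to the mean squared disagreement. By (2), each gossip step multiplies it by at most $\alpha$. Summing the geometric series gives the bound.

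### 3.3 Workers with Non-IID Data

When $\zeta>0$, we compare $\Omega$ with a moving target $\boldsymbol w^*+Z$. The sequence $Z$ follows (1), but with the gradients frozen at the optimum and the network average removed from the noise:
$$Z^{0,0}=0,\qquad Z^{t,k+1}=Z^{t,k}-\eta G-\eta(I-J)\Pi^{t,k},\qquad Z^{t+1,0}=W^tZ^{t,\epsilon}.\tag{5}$$
Since $JG=0$ and $JW^t=J$, we have $JZ^{t,k}=0$ throughout. Gossip therefore does contract the mean square of $Z$ by the factor $\alpha$. Put
$$R=\frac{\epsilon\eta\zeta}{1-\sqrt\alpha}+\eta\varphi\sqrt{\frac{\epsilon}{1-\alpha}},\qquad K=\kappa\max\Big\{1,\frac{\eta L}{2-\eta L}\Big\}.$$
We have $K=\kappa$ for $\eta\le1/L$. In all cases $K\le\kappa^2$, because $2-\eta L\ge\eta\mu$.

**Lemma 4.** *For all $t$ and $0\le k\le\epsilon$, we have $\mathbb E\|Z^{t,0}\|^2\le\alpha R^2$ and $\mathbb E\|Z^{t,k}\|^2\le R^2$.*

The proof is in Appendix B. The next lemma says that a gradient step follows a target displaced by $z$.

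**Lemma 5.** *For every $i$ and all $y,e,z\in\mathbb R^d$,*
$$\big|e-\eta\big(\nabla F_i(y+e+z)-\nabla F_i(y)\big)\big|^2\le q|e|^2+(1-q)K|z|^2.$$

The proof is in Appendix C.

Let $\bar\varphi^2$ bound every $\mathbb E\|J\Pi^{t,k}\|^2$. One may always take $\bar\varphi^2=\varphi^2$. If the workers' noises are conditionally independent, one may take $\bar\varphi^2=\varphi^2/m$. Let $\Delta=\alpha R^2$ if $\epsilon=1$, and $\Delta=R^2$ otherwise.

**Theorem 6.** *Under Assumptions 1–3, the average model $\bar\omega^T$ satisfies*
$$\mathbb E|\bar\omega^T-\omega^*|^2\le B_T:=q^{\epsilon T}\|\Omega^0-\boldsymbol w^*\|^2+\frac{\eta\bar\varphi^2}{\mu}+K\Delta,\tag{6}$$
*and the local models satisfy*
$$\mathbb E\|\Omega^T-\boldsymbol w^*\|^2\le2B_T+2\alpha R^2.\tag{7}$$

The proof is in Appendix D.

**Discussion:** Theorem 6 establishes the qualitative conclusion of [1], including for non-IID data. The models approach a neighborhood of $\omega^*$ geometrically, and that neighborhood shrinks to a point as $\eta\to0$ with $\alpha$ fixed. When $\epsilon=1$ and $\zeta=0$, the quantity $\Delta$ is exactly the noise term of (3). That inequality misses the slower decay of the common error, the averaged noise $\eta\bar\varphi^2/\mu$, and the heterogeneity.

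## 4 Evaluation of the Analysis

### 4.1 Benchmarks

We compare proofs by the intermediate results they require.

**Direct Expansion:** The arguments in [1] and [3] expand the squared error and invoke the co-coercivity inequality for strongly convex functions. Theorem 1 uses only a bound on the eigenvalues of a Jacobian. Its per-step factor $q^2$ is exact, and is at most the factor $1-2\eta\mu L/(\mu+L)$ obtained for synchronous gossip in [3].

**Coupled Recursions:** The proofs in [4] and [7] derive one recursion for the average model and another for the disagreement. Each involves the other, and closing this loop requires $\eta$ to be of order at most $(1-\alpha)/(\epsilon L)$. Our proof has no such loop, because Lemma 4 does not involve the optimization error. Those works are more general in other respects: they cover losses that are not strongly convex, and in the convex case they bound the noise only at the optimum.

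**Fixed Points:** The framework of [5] constructs a fixed point, bounds its distance from $\boldsymbol w^*$, and treats random links through a theorem on contractions with state-dependent noise. Its distance bound, as restated in [6], restricts $\eta$ in terms of the topology. The explicit sequence (5) replaces all three steps.

### 4.2 Tightness

Theorem 1 is exact. To test Theorem 6, take $m=2$, $\epsilon=1$, $L=\mu$ and $F_{1,2}(x)=\mu x^2/2\pm\zeta x$. Use independent noises of variance $\varphi^2$ and a fixed gossip matrix with eigenvalues $1$ and $\sqrt\alpha$.

The half-sum $s$ and half-difference $r$ of the two models obey
$$s\leftarrow qs-\eta\pi_+,\qquad r\leftarrow\sqrt\alpha\,(qr-\eta\zeta-\eta\pi_-),$$
where $\pi_\pm$ are centered with variance $\varphi^2/2$. Since $\|\Omega-\boldsymbol w^*\|^2=s^2+r^2$,
$$\lim_{T\to\infty}\mathbb E\|\Omega^T-\boldsymbol w^*\|^2=\frac{\eta^2\varphi^2}{2(1-q^2)}+\frac{\alpha\eta^2\varphi^2}{2(1-\alpha q^2)}+\frac{\alpha\eta^2\zeta^2}{(1-q\sqrt\alpha)^2}.\tag{8}$$
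For $\eta\mu\le1-\sqrt\alpha$, this matches the limit of (7) up to an absolute constant.

The first term of (8) has order $\eta$, so (3) cannot be rescued by assuming independent noise or by inserting a constant factor. The last term shows that a dependence on $\zeta$ is unavoidable.

## 5 Related Works

Inequality (2) is the standard second-moment estimate for randomized gossip [8]. The contraction property of a gradient step is classical [9], and [5] applies it systematically to decentralized methods through averaged Hessians. We claim no novelty for these tools, which are all that Theorem 1 uses. Takezawa et al. [7] also observe that, for identical convex losses, decentralized SGD achieves the rate of single-worker SGD on any topology.

Inequality (3) appears earlier in the analysis of the asynchronous NetMax algorithm [2], from which [1] takes its assumptions. Before that, Jin et al. [3] stated separate bounds for the optimization error and the disagreement. Remark 3 is a synchronous analogue of their disagreement bound, without their assumption of bounded gradients.

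Comparing iterates with points built from the gradients at the optimum is an idea of Mishchenko et al. [10], developed for random reshuffling. Even [11] uses it for Markovian sampling. For $\eta\le1/L$, Lemma 5 is essentially the one-step inequality of those papers. Huang et al. [12] bring the idea to reshuffling over networks, while retaining a Lyapunov function with a consensus term. Auxiliary sequences in general belong to perturbed iterate analysis [13].

Our step is to pass the auxiliary sequence through the same gossip matrices as the algorithm, and to let it absorb the disagreement part of the noise. We are not aware of an earlier proof of this form for iteration (1). For small learning rates, the orders of the noise and heterogeneity terms in Theorem 6 are known from [4].

## 6 Conclusion

The main theorem of [1] is false because gossip does not reduce an error common to all workers. With a common minimizer, Theorem 1 gives the exact replacement, and Corollary 2 recovers the original inequality on its whole range of validity. With non-IID data, subtracting one linear sequence gives a short convergence proof for adaptive policies, any number of local steps and every $\eta\le2/(\mu+L)$.

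## Appendix A: Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.*

**Step 1.** The map $x\mapsto x-\eta\nabla F_i(x)$ is $q$-Lipschitz. If $F_i$ is $C^2$, this holds because the Jacobian is symmetric with eigenvalues in $[1-\eta L,\,1-\eta\mu]\subseteq[-q,q]$. Otherwise, convolve $F_i$ with a smooth probability density whose support shrinks to the origin. This preserves Assumption 1, and the gradients converge pointwise.

**Step 2.** Since $\zeta=0$, this map fixes $\omega^*$. The noise is conditionally centered, so its cross term vanishes and
$$\mathbb E\|\Omega^{t,k+1}-\boldsymbol w^*\|^2\le q^2\,\mathbb E\|\Omega^{t,k}-\boldsymbol w^*\|^2+\eta^2\varphi^2.\tag{9}$$

**Step 3.** Since $W^t\boldsymbol w^*=\boldsymbol w^*$, inequality (2) shows that gossip does not increase the mean squared error. Applying (9) to all $\epsilon T$ local steps gives (4).

For equality, take $d=1$, $F_i(x)=\mu x^2/2$ and a common initial model. At each step, give all workers the same noise $\pm\varphi$, with a fresh fair sign. The models remain equal, so gossip has no effect and (9) is an equality. □

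*Proof of Corollary 2.* By the equality case, (3) holds for all instances exactly when its right side dominates that of (4) for every $T$ and every initial distance.

Taking $T=1$ and a large initial distance forces $q^{2\epsilon}\le\alpha$. Taking initial distance zero and $T\to\infty$ forces
$$\frac{\varphi^2}{1-q^2}\le\frac{\alpha\varphi^2}{1-\alpha}.$$
Together these two conditions suffice, by termwise comparison.

For $\varphi=0$ the second condition is vacuous. For $\varphi>0$ it reads $\alpha\ge1/(2-q^2)$, which implies the first because $1/(2-q^2)\ge q^2\ge q^{2\epsilon}$. □

## Appendix B: Proof of Lemma 4

*Proof.* Let $u$ and $v$ be the two summands of $R$, so that $\epsilon\eta\zeta=(1-\sqrt\alpha)u$ and $\epsilon\eta^2\varphi^2=(1-\alpha)v^2$. Suppose $\mathbb E\|Z^{t,0}\|^2\le\alpha R^2$, as is true for $t=0$. By (5),
$$Z^{t,k}=(Z^{t,0}-k\eta G)-\eta\sum_{l<k}(I-J)\Pi^{t,l}.$$
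By Assumption 2, the noise terms are orthogonal in mean square to each other and to the first bracket. Minkowski's inequality then gives, for $k\le\epsilon$,
$$\mathbb E\|Z^{t,k}\|^2\le(\sqrt\alpha R+\epsilon\eta\zeta)^2+\epsilon\eta^2\varphi^2=(u+\sqrt\alpha\,v)^2+(1-\alpha)v^2\le R^2.$$
Since $JZ^{t,\epsilon}=0$, inequality (2) gives $\mathbb E\|Z^{t+1,0}\|^2\le\alpha R^2$. This closes the induction. □

## Appendix C: Proof of Lemma 5

*Proof.* By the smoothing in Appendix A, we may assume that $F_i$ is $C^2$. The gradient difference then equals $H(e+z)$, where
$$H=\int_0^1\nabla^2F_i\big(y+s(e+z)\big)\,ds$$
is symmetric with eigenvalues in $[\mu,L]$.

Work in an orthonormal eigenbasis of $H$. For a coordinate $j$ with eigenvalue $h$, put $b=|1-\eta h|\le q<1$. Convexity of the square, with weights $b$ and $1-b$, gives
$$\big((1-\eta h)e_j-\eta hz_j\big)^2\le b\,e_j^2+\frac{(\eta h)^2}{1-b}\,z_j^2.$$
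Since $1-b=\min\{\eta h,\,2-\eta h\}$, the last coefficient satisfies
$$\frac{(\eta h)^2}{1-b}=\eta h\max\Big\{1,\frac{\eta h}{2-\eta h}\Big\}\le\eta\mu K=(1-q)K.$$
Summing over $j$ proves the lemma. □

## Appendix D: Proof of Theorem 6

*Proof.* Let $E^{t,k}=\Omega^{t,k}-\boldsymbol w^*-Z^{t,k}$. Subtracting (5) from (1) gives $E^{t+1,0}=W^tE^{t,\epsilon}$ and
$$E^{t,k+1}=E^{t,k}-\eta\big(\nabla F(\boldsymbol w^*+E^{t,k}+Z^{t,k})-\nabla F(\boldsymbol w^*)\big)-\eta J\Pi^{t,k}.$$
Lemma 4 gives $\mathbb E\|Z^{t,k}\|^2\le\Delta$ for $0\le k<\epsilon$. Apply Lemma 5 to each row with $y=\omega^*$. The noise is conditionally centered and $\eta^2=(1-q)\eta/\mu$, so
$$\mathbb E\|E^{t,k+1}\|^2\le q\,\mathbb E\|E^{t,k}\|^2+(1-q)\Big(K\Delta+\frac{\eta\bar\varphi^2}{\mu}\Big).$$
By (2), gossip does not increase $\mathbb E\|E\|^2$. Iterating over the $\epsilon T$ local steps from $E^{0,0}=\Omega^0-\boldsymbol w^*$ yields $\mathbb E\|E^{T,0}\|^2\le B_T$.

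Since $JZ^{T,0}=0$, we have $|\bar\omega^T-\omega^*|=\|JE^{T,0}\|\le\|E^{T,0}\|$, which proves (6). Finally,
$$\|\Omega^T-\boldsymbol w^*\|^2\le2\|E^{T,0}\|^2+2\|Z^{T,0}\|^2,$$
and Lemma 4 gives (7). □
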